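# Validity of double selection with instruments for most treatment effects and a fourth-root sparsity threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which values of the treatment effect the double selection instrumental variable estimator is valid. We assume exact sparsity $s$, bounded sparse eigenvalues, sub-Gaussian tails and a deterministic LASSO penalty. If $s^4L^2=o(n)$, where $L$ is the logarithm of the larger of the dimension and the sample size $n$, the estimator is asymptotically normal for all effects in a bounded interval outside a set of vanishing measure. This condition is necessary in a Gaussian design with growing $s$ and at least $\max(n,s^2)$ controls. Randomizing the selection removes the exceptional set. For any fixed number of treatments, three random selections need only $s^2L^2=o(n)$.

**Keywords:** Double selection; Instrumental variable; Omitted variable bias; Randomization; Variable screening

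## 1. Introduction

Selection methods miss control variables with small coefficients, and such mistakes can invalidate the inference that follows (Leeb and Pötscher, 2008). For an exogenous treatment, Belloni et al. (2014) overcame this by keeping the controls that predict either the outcome or the treatment. Chernozhukov et al. (2015) handled an endogenous treatment with three LASSO regressions. Zhong et al. (2021) proposed a double selection instrumental variable (DS-IV) estimator that uses only two: the outcome on the controls, and the treatment on the instruments and controls.

The second of these regressions conditions on the instruments. A control that is related to the treatment only through the instruments therefore has coefficient zero in it, and only the outcome regression can find that control. There its coefficient is $\beta_j+\alpha\pi_j$, where $\beta_j$ is its direct effect, $\pi_j$ is its coefficient for predicting the treatment, and $\alpha$ is the treatment effect. Whether the right controls are selected thus depends on the quantity being estimated. *For which values of $\alpha$ does the DS-IV estimator work?*

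In this paper we answer this question for bounded effects, under exact sparsity, bounded sparse eigenvalues, sub-Gaussian tails and a deterministic penalty of the usual order. Write $L=\log\{(p+q)\vee n\}$ for $p$ controls, $q$ instruments and $n$ observations. The estimator can be inconsistent at particular effects, even when $s=1$. For every value of the nuisance parameters, however, its error at most effects is of order at most
$$
n^{-1/2}+r_n,\qquad r_n=\min\Big\{\frac{s^2L}{n},\ \sqrt{\frac{sL}{n}}\Big\}.
$$
If $s\to\infty$ and $p\ge n\vee s^2$, a single Gaussian design produces an error of order $r_n$ at every $\alpha\in[1,2]$. It does so for every rule that selects $O(s)$ controls from the outcome regression and treats the controls symmetrically. The threshold for root-$n$ inference is therefore $s\asymp n^{1/4}L^{-1/2}$.

The same analysis gives a remedy. Adding a random multiple of the treatment to the outcome moves $\alpha$ to a typical value, so one selection of controls becomes uniformly valid below the threshold. Three such selections restore the remainder $sL/n$ of ordinary double selection, for any fixed number of treatments.

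The main tool is a deterministic inequality for the LASSO as its response moves along a line. Under sparse eigenvalue conditions, the known error bounds guarantee selection only for coefficients above the order $\sqrt{sL/n}$ (Bickel et al., 2009). Guarantees at the order $\sqrt{L/n}$ use further conditions such as incoherence (Lounici, 2008). We show that the smaller order governs omissions on average along any line with a sparse direction, without such conditions.

Several earlier works are related. Zhao et al. (2021) justified least squares after a single LASSO for the coefficients of the selected submodel, under conditions that make the selected set asymptotically deterministic. Wüthrich and Zhu (2023) bounded the omitted variable bias of double selection at fixed parameter values. Measuring the set of parameters at which effects nearly cancel is an idea from causal discovery (Uhler et al., 2013). Random combinations of responses were used for noiseless joint support recovery by Mishali and Eldar (2008) and van den Berg and Friedlander (2010). To our knowledge, the inequality, the threshold and the guarantees for randomized selection are new.

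Section 2 describes the estimators, Section 3 gives the main results, and Section 4 shows how the estimator fails at exceptional effects. Appendix A contains the proofs. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb E_n$ for the sample mean, and $\mathrm{Leb}$ for Lebesgue measure. For $\mathbf F,\mathbf H\in\mathbb R^n$, let $\langle \mathbf F,\mathbf H\rangle=\mathbf F'\mathbf H/n$ and $\|\mathbf F\|_n^2=\langle \mathbf F,\mathbf F\rangle$.

## 2. Methodology

The outcome $y_i$ and the treatment $d_i$ satisfy
$$
y_i=d_i\alpha+\mathbf x_i'\beta+\varepsilon_i,\qquad d_i=\mathbf w_i'\delta+\mathbf x_i'\gamma+\nu_i=\mathbf z_i'\theta+\nu_i. \tag{2.1}
$$
Here $\mathbf x_i\in\mathbb R^p$ contains the controls, $\mathbf w_i\in\mathbb R^q$ contains the instruments, and $\mathbf z_i=(\mathbf w_i',\mathbf x_i')'$. The errors $\varepsilon_i$ and $\nu_i$ may be correlated.

Let $\pi$ be the coefficient of the population regression of $d_i$ on $\mathbf x_i$. Put $u_i=\mathbf z_i'\theta-\mathbf x_i'\pi$ and $\tau^2=\mathrm E(u_i^2)$. Then $\mathrm E(\mathbf x_iu_i)=0$ and
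$$
y_i=\mathbf x_i'(\beta+\alpha\pi)+\varepsilon_i+\alpha(u_i+\nu_i). \tag{2.2}
$$

We stack the observations in $\mathbf Y,\mathbf D,\mathbf X,\mathbf W,\mathbf Z,\mathbf U,\mathbf V$ and $\boldsymbol\varepsilon$, where $\mathbf V$ contains the $\nu_i$. For a set $I$ of controls, $\mathcal P_I$ is the projection on the corresponding columns of $\mathbf X$, and $\mathcal M_I=\mathbf I_n-\mathcal P_I$. The LASSO of $\mathbf F$ on $\mathbf X$ minimizes $\frac12\|\mathbf F-\mathbf Xb\|_n^2+\lambda\|b\|_1$. The algorithm of Zhong et al. (2021) is as follows.

**Step 1.** Let $\widehat I_1$ be the support of the LASSO of $\mathbf Y$ on $\mathbf X$.

**Step 2.** Let $\widehat\theta=(\widehat\delta',\widehat\gamma')'$ be the LASSO of $\mathbf D$ on $\mathbf Z$. Put $\widehat{\mathbf D}=\mathbf Z\widehat\theta$, and let $\widehat I_2$ be the support of $\widehat\gamma$.

**Step 3.** With $\widehat I=\widehat I_1\cup\widehat I_2$, compute
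$$
\widehat\alpha=(\widehat{\mathbf D}'\mathcal M_{\widehat I}\mathbf D)^{-1}\widehat{\mathbf D}'\mathcal M_{\widehat I}\mathbf Y. \tag{2.3}
$$

We use the variance estimator $\widehat\sigma^2=\mathbb E_n[\widetilde d_i^{\,2}\widehat\varepsilon_i^{\,2}]/\langle\widetilde{\mathbf D},\mathbf D\rangle^2$, where $\widetilde{\mathbf D}=\mathcal M_{\widehat I}\widehat{\mathbf D}$ and $\widehat{\boldsymbol\varepsilon}=\mathcal M_{\widehat I}(\mathbf Y-\mathbf D\widehat\alpha)$.

Our randomized version allows a fixed number $k\ge1$ of treatments, each with its own first stage. Step 2 is then run for each treatment. The vector $\pi$ becomes a $p\times k$ matrix $\Pi$, and $\tau^2$ becomes $\Sigma_u=\mathrm E(u_iu_i')$.

**Step 1\*.** Draw $T_1,\dots,T_B$ uniformly from $[-1,1]^k$, independently of each other and of the data. Let $\widetilde I$ be the union of the supports of the LASSO of $\mathbf Y+\mathbf DT_b$ on $\mathbf X$, for $b=1,\dots,B$.

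The randomized estimator $\widetilde\alpha$ is (2.3) with $\widetilde I$ in place of $\widehat I$. It does not use $\widehat I_2$.

**Remark.** Only $\mathbf Y=\alpha\mathbf D+\mathbf X\beta+\boldsymbol\varepsilon$ depends on $\alpha$. We can therefore hold $(\mathbf Z,\mathbf V,\boldsymbol\varepsilon)$ fixed and regard $\widehat I_1$ and $\widehat\alpha$ as functions of $\alpha$.

## 3. Theoretical properties

We work under the following conditions.

**(A)** There are sequences $a_n\to\infty$ and $\Delta_n\to0$ and constants $0<\underline\phi\le\overline\phi$ such that, with probability at least $1-\Delta_n$, $\underline\phi\|v\|^2\le\|\mathbf Zv\|_n^2\le\overline\phi\|v\|^2$ whenever $\|v\|_0\le a_ns$.

**(B)** The observations are i.i.d. and $\mathrm E(\mathbf z_i\varepsilon_i)=\mathrm E(\mathbf z_i\nu_i)=0$. The variables $\varepsilon_i,\nu_i,u_i$ and the coordinates of $\mathbf z_i$ have sub-Gaussian norm at most $C_0$. Both $\mathrm E(u_i^2)$ and $\mathrm E(u_i^2\varepsilon_i^2)$ are at least $c_0>0$.

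**(C)** Each of $\beta,\theta,\pi$ has at most $s$ nonzero entries, $\|\pi\|\le C_0$, and $sL/n\to0$.

**(D)** $|\alpha|\le A$ for a fixed $A\ge2$, and $\lambda=K\sqrt{L/n}$ for a sufficiently large constant $K$ depending on $C_0$, $A$ and $k$.

For $k>1$ these conditions are imposed on each treatment, and the lower bounds in (B) apply to the eigenvalues of $\Sigma_u$ and $\mathrm E(u_iu_i'\varepsilon_i^2)$. The constants $c,C$ and all remainder terms below are uniform over the models satisfying (A)–(D).

Condition (A) is the sparse eigenvalue condition of Zhong et al. (2021). Our tail condition is stronger than theirs. We also add sparsity of $\pi$, as Chernozhukov et al. (2015) do, so that (2.2) is a sparse regression. No lower bound is placed on the nonzero coefficients. Our upper bounds do not cover penalties chosen by cross-validation or BIC.

The first result is deterministic and does not use these conditions.

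**Lemma 3.1** (Omissions along a line). *Let $\mathbf Y_0,\zeta\in\mathbb R^n$ and $\pi\in\mathbb R^p$. Let $J$ be a compact interval whose length satisfies $|J|\,\|\mathbf X'\zeta/n\|_\infty\le\lambda$. For $t\in J$, let $\widehat b(t)$ be a measurable choice of the LASSO of $\mathbf Y_0+t(\mathbf X\pi+\zeta)$ on $\mathbf X$, with support $I(t)$. Suppose that $\|\pi\|_0+2|I(t)|\le\bar s$ on $J$, and that $\|\mathbf Xv\|_n^2\ge\phi\|v\|^2$ whenever $\|v\|_0\le\bar s$, where $\phi>0$. Put $\mu_j=\mathrm{Leb}\{t\in J:j\notin I(t)\}$. Then, for every $h>0$,*
$$
\sum_{j}\pi_j^2(\mu_j-h)_+\le\frac{47\,\bar s\lambda^2}{\phi^2h}. \tag{3.1}
$$
*Consequently, for every $\rho>0$,*
$$
\mathrm{Leb}\{t\in J:\|\pi_{I(t)^c}\|>\rho\}\le\frac{14\,\bar s\lambda}{\phi\rho},\qquad
\int_J\|\pi_{I(t)^c}\|^2dt\le\frac{14\sqrt{\bar s}\,\lambda\|\pi\|}{\phi}. \tag{3.2}
$$

For an orthonormal design with $\zeta=0$, control $j$ is omitted on an interval of length $2\lambda/|\pi_j|$, which gives bounds of the same order. The usual LASSO error bound gives only $\mu_j\le C\sqrt s\lambda/|\pi_j|$. That would lead to the condition $s^6L^2=o(n)$ in the next theorem.

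**Theorem 3.1.** *Suppose that (A)–(D) hold with $k=1$, and let $R(\alpha)=\widehat\alpha-\alpha-\mathbb E_n[u_i\varepsilon_i]/\tau^2$. With probability $1-o(1)$, for all $t\ge1$,*
$$
\mathrm{Leb}\{\alpha\in[-A,A]:|R(\alpha)|>Ct^2r_n\}\le1/t. \tag{3.3}
$$
*If also $s^4L^2=o(n)$, then*
$$
\int_{-A}^{A}\sup_{x}\Big|\mathrm P_\alpha\big\{\widehat\sigma^{-1}\sqrt n(\widehat\alpha-\alpha)\le x\big\}-\Phi(x)\Big|\,d\alpha\to0. \tag{3.4}
$$
*Both statements remain true if $\widehat I$ is replaced by $\widehat I_1$.*

By (3.4) and Markov's inequality, the usual confidence interval has asymptotically correct coverage outside a set of effects of vanishing measure. That set depends on the nuisance parameters.

For the converse we use the Gaussian design
$$
w_i=\mathbf x_i'\pi+u_i,\qquad d_i=w_i+\nu_i,\qquad\|\pi\|\le1. \tag{3.5}
$$
Here $\mathbf x_i\sim N(0,\mathbf I_p)$, $u_i\sim N(0,1)$ and $(\varepsilon_i,\nu_i)$ are independent. The pair $(\varepsilon_i,\nu_i)$ is centered Gaussian with unit variances and any correlation. The covariance matrix of $\mathbf z_i$ has eigenvalues in $[1/3,3]$, so (A) and (B) hold when $sL/n\to0$.

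**Theorem 3.2.** *Suppose that $s\to\infty$, $sL/n\to0$, $p\ge n\vee s^2$, and $\lambda$ is as in (D). There are $s$-sparse vectors $\beta$ and $\pi$, not depending on $\alpha$, for which design (3.5) has the following property. Let Step 1 use any rule based on $(\mathbf Y,\mathbf X)$ that is equivariant under permutations of the controls and satisfies $\sup_{\alpha\in[1,2]}\mathrm P_\alpha(|\widehat I_1|>C_1s)\to0$ for a constant $C_1$. Then, for an absolute constant $c>0$,*
$$
\inf_{\alpha\in[1,2]}\mathrm P_\alpha(\widehat\alpha<\alpha-cr_n)\ge\Phi(c\sqrt n\,r_n)-o(1). \tag{3.6}
$$

The LASSO of Step 1 is such a rule, so the rate in Theorem 3.1 is sharp. In this range of $(s,p)$, (3.4) fails unless $s^4L^2=o(n)$. If $s^4L^2/n\to\infty$, then $\sqrt n(\widehat\alpha-\alpha)\to-\infty$ in probability at every $\alpha\in[1,2]$. Replacing the LASSO in Step 1 by SCAD, or tuning it differently, does not help as long as $O(s)$ controls are selected symmetrically.

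**Theorem 3.3.** *Suppose that (A)–(D) hold with $k$ fixed. Uniformly over $\alpha\in[-A,A]^k$,*
$$
\widetilde\alpha-\alpha-\Sigma_u^{-1}\mathbb E_n[u_i\varepsilon_i]=
\begin{cases}
O_p(r_n), & B=1,\\
O_p\{sL\log(2s)/n\}, & B=2,\\
O_p(sL/n), & B=3.
\end{cases}
$$

Thus $\widetilde\alpha$ is asymptotically normal, uniformly in $\alpha$, if $s^4L^2=o(n)$ when $B=1$ and if $s^2L^2=o(n)$ when $B=3$. The latter is the sparsity condition of Belloni et al. (2014). The direct extension of their method regresses the outcome and each treatment on the controls, which takes $k+1$ selections. Theorem 3.3 takes three for every fixed $k$, although its constants depend on $k$. We do not know whether the factor $\log(2s)$ is needed for $B=2$.

The proofs also cover an exogenous treatment, with $w_i=d_i$, $\nu_i=0$ and $\widehat{\mathbf D}=\mathbf D$. In that case least squares after one randomized selection is uniformly asymptotically normal when $s^4L^2=o(n)$.

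## 4. The attenuation of the treatment effect by an omitted control

The errors at exceptional effects have a definite sign. Under (A)–(D) with $k=1$, with probability $1-o(1)$ and for all $|\alpha|\le A$,
$$
\widehat\alpha=\alpha\,\frac{\tau^2}{\tau^2+\|\mathcal M_{\widehat I}\mathbf X\pi\|_n^2}+O\big(\sqrt{sL/n}\big). \tag{4.1}
$$
Step 1 omits a strong confounder only when $\beta_j\approx-\alpha\pi_j$, so the omission pulls the estimate toward zero. One control is enough to produce this effect.

**Proposition 4.1.** *Consider design (3.5) under (C) and (D), with $\pi=e_1$, the first coordinate vector.*

*(i) If $\beta=-\alpha e_1$, then $\widehat\alpha\to\alpha/2$ in probability.*

*(ii) If $\alpha=0$ and $\beta=(\lambda/2)e_1$, then $\sqrt n\,\widehat\alpha\to\infty$ in probability.*

In (i) the parameters are fixed and the instrument is strong. Hence, for penalties of the order in (D), Theorem 3.1 of Zhong et al. (2021) does not hold as stated. Part (ii) shows that the exceptional set can contain $\alpha=0$, the value usually tested. Theorem 3.3 applies to both examples, so Step 1\* removes both failures.

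## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Put $G=\mathbf X'\mathbf X/n$ and $g=\mathbf X'\zeta/n$. The optimality conditions are
$$
\mathbf X'\{\mathbf Y_0+t(\mathbf X\pi+\zeta)-\mathbf X\widehat b(t)\}/n=\lambda\kappa(t),
$$
where $\kappa(t)\in[-1,1]^p$ is a subgradient of $\|\cdot\|_1$ at $\widehat b(t)$.

Fix $o\in[0,h)$, and let $t_0<\dots<t_H$ be the points of $o+h\mathbb Z$ in $J$. Define
$$
e_i=\widehat b(t_i)-\widehat b(t_{i-1})-h\pi,\qquad \Delta_i=\kappa(t_i)-\kappa(t_{i-1}),\qquad E_j=\sum_{i=1}^He_{ij}^2,\qquad E=\sum_jE_j.
$$
We first show that
$$
E\le47\,\bar s\lambda^2/\phi^2. \tag{A.1}
$$
This is trivial if there are fewer than two grid points, so assume $H\ge1$.

Differencing the optimality conditions gives $Ge_i=hg-\lambda\Delta_i$. Since $\|e_i\|_0\le\bar s$,
$$
\phi E\le\sum_ihg'e_i+\sum_jQ_j,\qquad Q_j=-\lambda\sum_i\Delta_{ij}e_{ij}. \tag{A.2}
$$
We have $hg'e_i\le h\lambda\sqrt{\bar s}\|e_i\|/|J|$ and $Hh^2\le|J|^2$. By Young's inequality, the first sum in (A.2) is at most $\phi E/4+\bar s\lambda^2/\phi$.

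Monotonicity of the subgradient gives
$$
\Delta_{ij}\{\widehat b_j(t_i)-\widehat b_j(t_{i-1})\}\ge0. \tag{A.3}
$$
Hence $-\Delta_{ij}e_{ij}\le h\pi_j\Delta_{ij}$, and summing over $i$ gives $Q_j\le2\lambda h|\pi_j|$. In particular, $Q_j\le0$ if $\pi_j=0$, and $Q_j\le12\lambda^2/\phi$ if $h|\pi_j|\le6\lambda/\phi$.

Now take any $j$ with $\pi_j\ne0$. By symmetry assume $\pi_j>0$. Call step $i$ *backward* if $\widehat b_j(t_i)\le\widehat b_j(t_{i-1})$. A backward step has $e_{ij}\le-h\pi_j$, so the number $n_j$ of backward steps satisfies
$$
n_j\le E_j/(h\pi_j)^2. \tag{A.4}
$$
At all other steps $\Delta_{ij}\ge0$, by (A.3). The net increase of $\kappa_j$ is at most $2$, and its total decrease is at most $2n_j$. Thus $\sum_i|\Delta_{ij}|\le2+4n_j$ and $\sum_i\Delta_{ij}^2\le4+8n_j$. If $h|\pi_j|>6\lambda/\phi$, Young's inequality and (A.4) give
$$
Q_j\le\frac\phi4E_j+\frac{\lambda^2}{\phi}(4+8n_j)\le\Big(\frac14+\frac29\Big)\phi E_j+\frac{4\lambda^2}{\phi}.
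$$
Substituting these bounds in (A.2) yields $\phi E\le\frac{13}{18}\phi E+13\bar s\lambda^2/\phi$, which proves (A.1).

Let $N_j(o)$ be the number of grid points at which $\widehat b_j=0$. Between two such points there is a backward step, so $N_j(o)\le1+n_j$ when $\pi_j\neq0$. By (A.4) and (A.1),
$$
\sum_j\pi_j^2\{N_j(o)-1\}_+\le\frac{47\,\bar s\lambda^2}{\phi^2h^2}.
$$
Integrate over $o\in[0,h)$. Since $\int_0^hN_j(o)\,do=\mu_j$, this gives (3.1).

Finally, (3.1) implies
$$
\int_J\sum_{j\notin I(t)}\min(\pi_j^2,\rho^2)\,dt\le\bar s\rho^2h+\frac{47\,\bar s\lambda^2}{\phi^2h}.
$$
The integrand is at least $\rho^2$ when $\|\pi_{I(t)^c}\|>\rho$. Minimizing over $h$ and using $2\sqrt{47}<14$ gives the first bound in (3.2). The second follows by minimizing the right side of $\sum_j\pi_j^2\mu_j\le h\|\pi\|^2+47\bar s\lambda^2/(\phi^2h)$. ∎

### A.2. Two auxiliary lemmas

Put $\eta=\sqrt s\lambda$, so that $\eta\to0$ and $\eta^2\le Cr_n$. Let $\Omega$ be the event on which:

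- the inequalities in (A) hold;
- all entries of $\mathbf Z'\boldsymbol\varepsilon/n$, $\mathbf Z'\mathbf V/n$ and $\mathbf X'\mathbf U/n$ are at most $\lambda/\{8k(A+2)\}$ in absolute value;
- all entries of $\mathbf U'\mathbf U/n-\Sigma_u$ are at most $\lambda$ in absolute value.

This event does not involve $\alpha$. Bernstein's inequality and a union bound give $\mathrm P(\Omega)\to1$. Throughout, $n$ is large.

For $t\in[-A-1,A+1]^k$, let $\widehat b_t$ be the LASSO of $\mathbf X\beta+\boldsymbol\varepsilon+\mathbf Dt$ on $\mathbf X$. The next lemma is standard (Bickel et al., 2009; Belloni and Chernozhukov, 2013).

**Lemma A.1.** *On $\Omega$, for all such $t$, the solution $\widehat b_t$ is unique, $\|\widehat b_t\|_0\le Cs$, and $\|\mathbf X(\widehat b_t-\beta-\Pi t)\|_n\le C\eta$. Likewise, each first stage has a unique solution, with $\|\widehat\theta\|_0\le Cs$ and $\|\mathbf Z(\widehat\theta-\theta)\|_n\le C\eta$.*

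**Proof.** Let $S$ be the support of $\beta+\Pi t$, and let $e=\widehat b_t-\beta-\Pi t$. The noise $\xi=\boldsymbol\varepsilon+(\mathbf U+\mathbf V)t$ satisfies $\|\mathbf X'\xi/n\|_\infty\le\lambda/4$. The optimality conditions therefore give
$$
\|\mathbf Xe\|_n^2\le\tfrac\lambda2\,(3\|e_S\|_1-\|e_{S^c}\|_1).
$$
By Lemma 4.1 of Bickel et al. (2009), Condition (A) implies $\|\mathbf Xe\|_n^2\ge c\|e_S\|^2$ when $|S|\le(k+1)s$ and $\|e_{S^c}\|_1\le3\|e_S\|_1$. Hence $\|\mathbf Xe\|_n\le C\eta$.

Every selected $j$ has $|(Ge)_j|\ge\lambda/2$. A set $S'$ of at most $a_ns$ selected variables thus satisfies $|S'|\lambda^2/4\le\overline\phi\|\mathbf Xe\|_n^2\le Cs\lambda^2$. Since $a_n\to\infty$, the whole support has size at most $Cs$. All solutions have the same fitted values, so (A) gives uniqueness. The argument for $\widehat\theta$ is the same. ∎

On $\Omega$ the map $t\mapsto\widehat b_t$ is continuous, because the fitted values are Lipschitz in the response and (A) holds.

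**Lemma A.2.** *On $\Omega$, let $I$ be any set of at most $Cs$ controls, and write $\mathcal M=\mathcal M_I$. Let $\omega$ be the largest $\|\cdot\|_n$-norm of a column of $\mathcal M\mathbf X\Pi$, and let $\omega_\beta=\|\mathcal M\mathbf X\beta\|_n$. Then*
$$
\widehat{\mathbf D}'\mathcal M(\mathbf X\beta+\boldsymbol\varepsilon)/n=\mathbf U'\boldsymbol\varepsilon/n+\Pi'\mathbf X'\mathcal M\mathbf X\beta/n+O\{\eta(\eta+\omega+\omega_\beta)\}, \tag{A.5}
$$
$$
\widehat{\mathbf D}'\mathcal M\mathbf D/n=\Sigma_u+\Pi'\mathbf X'\mathcal M\mathbf X\Pi/n+O(\eta). \tag{A.6}
$$
*If $I$ contains the support of some $\widehat b_t$, then $\omega_\beta\le C(\omega+\eta)$, and the estimator $\widehat\alpha_I$ given by (2.3) with the set $I$ satisfies*
$$
\|\widehat\alpha_I-\alpha-\Sigma_u^{-1}\mathbf U'\boldsymbol\varepsilon/n\|\le C(\omega^2+\eta^2). \tag{A.7}
$$

**Proof.** Each entry in (A.5) and (A.6) is an inner product of two columns, and we bound these in scalar notation.

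If $\|v\|_0\le Cs$, then $\mathcal M\mathbf Zv=\mathbf Zv^*$ with $\|v^*\|_0\le Cs$. By (A), $\|v^*\|_1\le C\sqrt s\|\mathcal M\mathbf Zv\|_n$. Therefore
$$
|\langle\mathcal M\mathbf Zv,\xi\rangle|\le C\eta\|\mathcal M\mathbf Zv\|_n\quad\text{for }\xi\in\{\boldsymbol\varepsilon,\mathbf V\}. \tag{A.8}
$$
The same bound holds for $\xi=\mathbf U$ if $v$ involves only controls. Also, $\|\mathcal P_I\xi\|_n^2\le|I|\lambda^2/\underline\phi\le C\eta^2$ for $\xi\in\{\boldsymbol\varepsilon,\mathbf V,\mathbf U\}$.

Write $\widehat{\mathbf D}=\mathbf X\pi+\mathbf U+\mathbf R$, where $\mathbf R=\mathbf Z(\widehat\theta-\theta)$ and $\|\mathbf R\|_n\le C\eta$. Then
$$
\langle\mathcal M\mathbf X\pi,\boldsymbol\varepsilon\rangle=O(\eta\omega),\qquad
\langle\mathbf U+\mathbf R,\mathcal M\mathbf X\beta\rangle=O(\eta\omega_\beta),
$$
$$
\langle\mathcal M\mathbf R,\boldsymbol\varepsilon\rangle=O(\eta^2),\qquad
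\langle\mathcal M\mathbf U,\boldsymbol\varepsilon\rangle=\langle\mathbf U,\boldsymbol\varepsilon\rangle+O(\eta^2).
$$
These bounds give (A.5).

For (A.6), use $\mathbf D=\mathbf X\pi+\mathbf U+\mathbf V$ and $\|\mathbf X\pi\|_n+\|\mathbf U\|_n\le C$. The terms involving $\mathbf R$ or $\mathbf V$ are $O(\eta)$, and so is $\langle\mathcal M\mathbf X\pi,\mathbf U\rangle$. The remaining term $\mathbf U'\mathcal M\mathbf U/n$ equals $\Sigma_u+O(\eta)$.

If $I$ contains the support of $\widehat b_t$, then $\mathcal M\mathbf X\widehat b_t=0$, and Lemma A.1 gives
$$
\|\mathcal M\mathbf X(\beta+\Pi t)\|_n\le C\eta. \tag{A.9}
$$
Hence $\omega_\beta\le C(\omega+\eta)$, and (A.5) equals $\mathbf U'\boldsymbol\varepsilon/n+O(\omega^2+\eta^2)$. The second matrix on the right of (A.6) is positive semidefinite, so the inverse of (A.6) is bounded and equals $\Sigma_u^{-1}+O(\omega^2+\eta)$. Finally, $\mathbf U'\boldsymbol\varepsilon/n=O(\eta)$ by (A.8) with $I=\emptyset$. Since $\widehat\alpha_I-\alpha$ is the inverse of (A.6) times (A.5), we obtain (A.7). ∎

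### A.3. Proof of Theorem 3.1 and of (4.1)

Work on $\Omega$. Apply Lemma 3.1 with $J=[-A,A]$, $\mathbf Y_0=\mathbf X\beta+\boldsymbol\varepsilon$ and $\zeta=\mathbf U+\mathbf V$. By Lemma A.1 we may take $\bar s=Cs$ and $\phi=\underline\phi$.

For $I=\widehat I$ or $I=\widehat I_1$ we have $\omega^2\le\overline\phi\|\pi_{\widehat I_1^c}\|^2$. The first bound in (3.2) gives $\omega^2\le Ct^2s^2\lambda^2$ outside a set of effects of measure $1/t$. The second bound and Markov's inequality give $\omega^2\le Ct\eta$ outside another such set. Using whichever of $s^2\lambda^2$ and $\eta$ is smaller in (A.7) proves (3.3).

For (3.4), draw $\alpha$ uniformly from $[-A,A]$, independently of $(\mathbf Z,\mathbf V,\boldsymbol\varepsilon)$. If $s^4L^2=o(n)$, then under the joint law $R(\alpha)=o_p(n^{-1/2})$, and $\omega$, $\omega_\beta$ and $\eta$ are $o_p(n^{-1/4})$. Thus
$$
\|\widetilde{\mathbf D}-\mathbf U\|_n\le\omega+C\eta,\qquad
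\|\widehat{\boldsymbol\varepsilon}-\boldsymbol\varepsilon\|_n\le\omega_\beta+C\eta+|\widehat\alpha-\alpha|\,\|\mathbf D\|_n
$$
are both $o_p(n^{-1/4})$. It follows that
$$
\{\mathbb E_n(\widetilde d_i\widehat\varepsilon_i-u_i\varepsilon_i)^2\}^{1/2}
\le\max_i|\varepsilon_i|\,\|\widetilde{\mathbf D}-\mathbf U\|_n+\max_i|u_i|\,\|\widehat{\boldsymbol\varepsilon}-\boldsymbol\varepsilon\|_n+\sqrt n\,\|\widetilde{\mathbf D}-\mathbf U\|_n\|\widehat{\boldsymbol\varepsilon}-\boldsymbol\varepsilon\|_n.
$$
The maxima are $O_p(\sqrt{\log n})$, so the right side is $o_p(1)$. Together with (A.6), this gives $\widehat\sigma^2=\mathrm E(u_i^2\varepsilon_i^2)/\tau^4+o_p(1)$.

The studentized statistic therefore differs by $o_p(1)$ from $\sqrt n\,\mathbb E_n[u_i\varepsilon_i]/\{\mathrm E(u_i^2\varepsilon_i^2)\}^{1/2}$, which does not depend on $\alpha$. The Berry–Esseen theorem and Fubini's theorem give (3.4).

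For (4.1), take $t=\alpha$ in (A.9). Then (A.5) equals $-\alpha\omega^2+O(\eta)$, while (A.6) equals $\tau^2+\omega^2+O(\eta)$. ∎

### A.4. Proof of Theorem 3.2

We first show that in any design (3.5), with probability tending to one,
$$
\widehat I_2=\emptyset\quad\text{and}\quad\widehat\delta>0. \tag{A.10}
$$
Consider the candidate $\widehat\gamma=0$, $\widehat\delta=1-(\lambda-\langle\mathbf W,\mathbf V\rangle)/\|\mathbf W\|_n^2$. Its residual $\mathbf V+(1-\widehat\delta)\mathbf W$ has inner product $\lambda$ with $\mathbf W$. Since $|\pi_j|/(1+\|\pi\|^2)\le1/2$, we have
$$
\max_j|\langle\mathbf X_j,\mathbf W\rangle|/\|\mathbf W\|_n^2\le1/2+o_p(1).
$$
On $\Omega$, the inner product of the residual with any $\mathbf X_j$ is then at most $\lambda\{1/32+33/64+o_p(1)\}<\lambda$ in absolute value. The candidate satisfies the optimality conditions, and uniqueness proves (A.10).

Put $\lambda_0=\{\log p/(8n)\}^{1/2}$ and $\rho=\min(s\lambda_0,s^{-1/2})$. For $j\le s$ set
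$$
\pi_j=\rho,\qquad\beta_j=-\rho(1+j/s),
$$
and set all other coordinates to zero. Then $\|\pi\|\le1$.

Fix $\alpha\in[1,2]$. All bounds below are uniform in $\alpha$. The coefficient of control $j\le s$ in (2.2) is $b_j=\rho(\alpha-1-j/s)$. Let $S_\alpha=\{j\le s:|b_j|\le\lambda_0\}$. Because $1/s\le\lambda_0/\rho\le1$, we have $|S_\alpha|\ge s\lambda_0/(2\rho)$.

Replace $\widehat I_1$ by the empty set whenever $|\widehat I_1|>C_1s$. This preserves equivariance and changes probabilities by $o(1)$. Fix $j\in S_\alpha$, and let $\mathrm Q$ be the law of $(\mathbf Y,\mathbf X)$ with $b_j$ set to zero and the noise variance unchanged. Under $\mathrm Q$, control $j$ is exchangeable with controls $s+1,\dots,p$. Hence
$$
\mathrm Q(j\in\widehat I_1)\le C_1s/(p-s)\le2C_1p^{-1/2}.
$$
The noise in (2.2) is Gaussian, is independent of $\mathbf x_i$, and has variance $\sigma_\alpha^2\ge1$. Therefore
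$$
\mathrm E_{\mathrm Q}(d\mathrm P_\alpha/d\mathrm Q)^2=(1-2b_j^2/\sigma_\alpha^2)^{-n/2}\le e^{2n\lambda_0^2}=p^{1/4}.
$$
By the Cauchy–Schwarz inequality, $\mathrm P_\alpha(j\in\widehat I_1)\le Cp^{-1/8}$. By Markov's inequality and (A.10), at least half of $S_\alpha$ is omitted from $I=\widehat I$ with probability $1-o(1)$. In that case
$$
\|\pi_{I^c}\|^2\ge s\lambda_0\rho/4\ge c_1r_n
$$
for an absolute constant $c_1>0$.

With probability $1-o(1)$, all principal submatrices of $G$ of order at most $(C_1+1)s$ have eigenvalues $1+O(\eta)$ (Vershynin, 2018, Theorem 4.6.1, with a union bound). Their Schur complements have the same property. Since $\beta_j/\pi_j\in[-2,-1]$ for $j\le s$,
$$
\langle\mathcal M\mathbf X\pi,\mathcal M\mathbf X\beta\rangle\le\pi_{I^c}'\beta_{I^c}+C\eta\|\pi_{I^c}\|\|\beta_{I^c}\|\le-\{1-o(1)\}\|\pi_{I^c}\|^2.
$$
Moreover, $\omega+\omega_\beta\le C\|\pi_{I^c}\|$, and $\eta^2=o(r_n)$ because $s\to\infty$ and $\eta\to0$.

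Thus (A.5) is at most $\langle\mathbf U,\boldsymbol\varepsilon\rangle-2c_1r_n/3$, and (A.6) lies in $[1/2,3]$. If $\langle\mathbf U,\boldsymbol\varepsilon\rangle<c_1r_n/3$, it follows that $\widehat\alpha-\alpha<-c_1r_n/9$. Since $\mathrm{Var}(u_i\varepsilon_i)=1$, the Berry–Esseen theorem gives (3.6) with $c=c_1/9$. ∎

### A.5. Proof of Theorem 3.3

Condition on the data, and work on $\Omega$. The LASSO of $\mathbf Y+\mathbf DT_b$ is $\widehat b_{\alpha+T_b}$. By (A.7), it suffices to bound $\|\pi_{\widetilde I^c}\|^2$ for each column $\pi$ of $\Pi$, say column $l$.

Fix all coordinates of $T_1$ except the $l$th. Lemma 3.1 applies to that coordinate with $J=[-1,1]$. For $B=1$, (3.2) gives $\|\pi_{\widetilde I^c}\|^2=O_p(r_n)$.

Let $f_j$ be the probability, over one draw of $T_b$, that control $j$ is omitted. Averaging (3.1) over the other coordinates and using Jensen's inequality gives
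$$
\sum_j\pi_j^2(2f_j-h)_+\le C\eta^2/h\qquad(h>0). \tag{A.11}
$$
By independence, control $j$ lies outside $\widetilde I$ with probability $f_j^B$.

For $B=3$, use $(2f)^3=6\int_0^2h(2f-h)_+\,dh$ for $f\in[0,1]$. Then (A.11) gives
$$
\mathrm E_T\|\pi_{\widetilde I^c}\|^2=\sum_j\pi_j^2f_j^3\le C\eta^2.
$$

For $B=2$, fix $\epsilon\in(0,1)$ and put $h_0=\epsilon/\sqrt s$. With probability at least $1-\epsilon^2$, every $j$ with $\pi_j\ne0$ and $f_j\le h_0$ belongs to $\widetilde I$. If $f_j>h_0$, then
$$
f_j^2\le(2f_j-h_0)^2=2\int_{h_0}^2(2f_j-h)_+\,dh.
$$
By (A.11), these controls contribute at most $C\eta^2\log(2\sqrt s/\epsilon)$ to the expectation of $\|\pi_{\widetilde I^c}\|^2$.

Markov's inequality completes the proof in both cases. ∎

### A.6. Proof of Proposition 4.1

The coefficient vector in (2.2) is $0$ in case (i) and $(\lambda/2)e_1$ in case (ii). On $\Omega$, therefore, $\|\mathbf X'\mathbf Y/n\|_\infty\le\lambda\{3/4+o_p(1)\}$, so $\widehat I_1=\emptyset$ with probability tending to one. By (A.10), with probability tending to one,
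$$
\widehat\alpha=\frac{\langle\mathbf W,\mathbf Y\rangle}{\langle\mathbf W,\mathbf D\rangle}=\alpha+\beta_1\{1/2+o_p(1)\}+O_p(n^{-1/2}),
$$
where we used $\mathrm E(w_ix_{i1})=1$ and $\mathrm E(w_id_i)=2$. Both claims follow, since $\sqrt n\lambda\to\infty$. ∎
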